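# A Short Proof of the Weighted Alpha-Fair Online Allocation Guarantee From the Perspective of Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Ye, and Lui showed that per-slot weighted alpha-fair allocations can attain regret $O(T^{\max\{\epsilon,1-\epsilon\}})$ and constraint violation $O(T^{1-\epsilon/2})$. Their proof, like the one of Jenatton, Huang, and Archambeau that it follows, treats the Lagrangian multipliers as a second online learner. This paper gives a proof without the second learner. Each multiplier, multiplied by the slot index, is exactly the length of a queue. Squaring the queue recursion and applying Cauchy–Schwarz then replaces the whole dual regret analysis. The proof is self-contained, keeps the algorithm and its parameters, and gives smaller constants for every horizon and every $\epsilon\in(0,1)$. The original analysis needs a bound on the constraint values that its stated assumptions omit. We use only a weaker second-moment version of that bound, and we show that the theorem is false if no such bound is imposed.**

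***Index Terms*—Online resource allocation, weighted alpha-fairness, long-term constraints, virtual queue.**

## I. Introduction

This paper gives a simpler proof of the main theorem of Wang, Ye, and Lui [1, Theorem 3]. The theorem concerns an allocation framework with two kinds of state: a weight for each requester and a multiplier for each constraint. The weights obey a classical inequality, so most of the existing analysis is spent on the multipliers. That is the part we simplify.

### A. Weighted Alpha-Fair Online Allocation

The framework of [1], first presented in [2], divides a resource in each slot according to weighted alpha-fairness [3]. Its analysis is a saddle-point argument. One bounds the regret of the allocations against every fixed allocation, bounds the regret of the multipliers against every fixed multiplier, adds the two, and optimizes over the fixed multiplier. The theorem itself says nothing about the regret of the multipliers, which suggests the following question.

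*Question 1: Can the guarantee be read directly from the multiplier recursion, with no loss in the constants?*

### B. Magnitude of the Constraints

Assumption 2 of [1] bounds the derivatives of the constraints but not their values. However, the multipliers are driven by those values. This raises a second question.

*Question 2: What must be assumed about the constraint values for the guarantee to hold?*

### C. Main Results & Key Contributions

- *Multipliers as Queues:* The multiplier update is a rescaled queue recursion (Proposition 1). One scalar inequality for this queue (Lemma 1) supplies all that is needed about the multipliers.
- *The Guarantee at Full Strength:* We recover both bounds of [1, Theorem 3] in Theorem 1. Under the magnitude bound implicit in [1], the last regret term is halved, and the constant 24 in the violation bound becomes 12.
- *The Magnitude Condition:* A second-moment bound suffices, and deterministic constraints need no extra condition. For random constraints, a counterexample shows that some condition is unavoidable.

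The algorithm, the rates, and the inequality for the weights (Lemma 2) come from earlier work. Our contribution is the treatment of the multipliers.

Section II reviews related work, and Section III states the problem. Sections IV and V contain the complete proof. Section VI examines the magnitude condition, and Section VII concludes.

## II. Literature Review

### A. Saddle-Point Analysis

Mahdavi et al. in [4] use a quadratically regularized Lagrangian for long-term constraints, and in [5] combine it with exponential weights. The idea of extracting both guarantees from one bound on regret plus squared violation comes from these works, and we keep it.

The closest work is that of Jenatton et al. in [6]. They introduce the time-varying multiplier update adopted in [1] and prove the same rates for projected gradient descent with deterministic constraints. Theirs is the simplest earlier analysis of this update that we know. It views the update as gradient ascent on strongly concave functions and tracks its distance to an arbitrary comparator.

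### B. Queue-Based Analysis

The queue recursion goes back to Lindley [7]. Representing constraints by virtual queues and squaring the recursion is the basis of the drift-plus-penalty method [8]. Yu et al. in [9] and Wei et al. in [10] apply it to stochastic constraints, assuming Slater's condition and bounded Lagrange multipliers, respectively. Sinha and Vaze in [11] give a short Lyapunov argument for benchmarks that are feasible in every slot. More recently, Yu, Lee, and Lee in [12] obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation for stochastic constraints without Slater's condition, and Aggarwal in [13] treats noisy constraint values.

These studies obtain better violation rates by designing other algorithms. They do not prove the guarantee for the framework of [1].

### C. This Paper

We apply the tools of the second line of work to the algorithm of the first. To our knowledge, the update of [1], [6] has not been analyzed in this way. For the weights, we use the known power-mean argument for varying learning rates, versions of which appear in [14], [15], [16].

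## III. Online Allocation With Minimum Guarantee

### A. Online Allocation Problem

*1) Problem Setting:* There are $N\ge2$ requesters, $M\ge1$ constraints, and $A>0$ units of resource. In slot $t$, the operator chooses $\hat{\boldsymbol x}_t$ from
$$\mathcal X\triangleq\Big\{\boldsymbol x\in\mathbb R_+^N:\sum_{n=1}^N x_n=A\Big\}.$$
It then observes a loss $f_t(\cdot)$ and constraints $\boldsymbol g_t(\cdot)=\tilde{\boldsymbol g}(\cdot\,;\theta_t)$ with components $g_{t,1},\dots,g_{t,M}$. The variables $\theta_t$ are i.i.d. and unpredictable, meaning that $\theta_t$ is independent of everything revealed before slot $t$. The losses may otherwise be adversarial.

*Assumption 1 ([1, Assumption 2]):* All $f_t$ and $g_{t,m}$ are convex on $\mathcal X$, with partial derivatives at most $G>0$ in absolute value.

Since $\mathcal X$ has $\ell_1$-diameter $2A$, each of these functions varies by at most $2AG$ over $\mathcal X$. We measure the magnitude of the constraints by
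$$B\triangleq\frac1{A^2G^2}\sup_{\boldsymbol x\in\mathcal X}\mathbb E\|\tilde{\boldsymbol g}(\boldsymbol x;\theta_1)\|_2^2, \tag{1}$$
which we take to be finite. The algorithm does not use $B$.

*2) Offline Benchmark:* The benchmark $\boldsymbol x^\star$ minimizes the expected total loss subject to $\mathbb E[\tilde{\boldsymbol g}(\boldsymbol x;\theta_1)]\le\boldsymbol 0$. We use only that it is a deterministic point of $\mathcal X$ satisfying these constraints.

*3) Allocation Performance:* Fix a horizon $T\ge1$. Let $[z]^+=\max(z,0)$ and $v_m\triangleq[\sum_{t=1}^Tg_{t,m}(\hat{\boldsymbol x}_t)]^+$. The regret and violation are
$$Reg_T\triangleq\mathbb E\sum_{t=1}^T\big[f_t(\hat{\boldsymbol x}_t)-f_t(\boldsymbol x^\star)\big],\qquad Vio_T\triangleq\sum_{m=1}^M\mathbb E[v_m].$$

### B. Weighted Alpha-Fair Online Allocation Framework

Algorithm 3 of [1] starts from $\boldsymbol w_1=\boldsymbol 1_N$ and $\boldsymbol\mu_1=\boldsymbol 0_M$. In slot $t$, it adopts the $(\boldsymbol w_t,\alpha_t)$-fair allocation and updates its state:
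$$\hat x_{t,n}=A\,\frac{w_{t,n}^{1/\alpha_t}}{\sum_{i=1}^N w_{t,i}^{1/\alpha_t}},\qquad w_{t+1,n}=w_{t,n}\,e^{-\ell_{t,n}}, \tag{2}$$
$$\mu_{t+1,m}=\Big[\mu_{t,m}+\beta_t\big(g_{t,m}(\hat{\boldsymbol x}_t)-\delta_t\mu_{t,m}\big)\Big]^+. \tag{3}$$
Here $\boldsymbol\ell_t$ is the gradient of $f_t+\langle\boldsymbol\mu_t,\boldsymbol g_t\rangle$ at $\hat{\boldsymbol x}_t$. Given $\epsilon\in(0,1)$, the parameters are
$$\alpha_t=t^\epsilon G\sqrt{\frac{1+M}{2\ln N}},\qquad\delta_t=\frac{3(1+M)G^2A}{\alpha_t},\qquad\beta_t=\frac1{(t+1)\delta_t}. \tag{4}$$
We write $C\triangleq\sqrt{(1+M)\ln(N)/2}$ and $D\triangleq\sum_{t=1}^T\delta_t$.

### C. The Guarantee to Be Proved

Theorem 3 of [1] asserts that
$$Reg_T\le AG\,\Omega_T,\qquad Vio_T\le AG\sqrt{\frac{24MC\,T^{2-\epsilon}}{1-\epsilon}\Big[\sqrt{2N}+\frac{\Omega_T}T\Big]}, \tag{5}$$
where
$$\Omega_T\triangleq\Big(T^\epsilon+\frac{T^{1-\epsilon}}{1-\epsilon}\Big)C+\frac{T^\epsilon}\epsilon\cdot\frac{MN}{6C}.$$

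The factor $MN$ enters through [1, Lemma 2], where $MNA^2G^2$ takes the place of the squared bound on constraint values assumed in [6]. It thus corresponds to $\|\boldsymbol g_t(\boldsymbol x)\|_2^2\le MNA^2G^2$, which implies $B\le MN$. We prove (5) whenever $B\le2MN$.

## IV. Understanding the Multipliers Through the Lens of Queues

In this section we fix one constraint $m$ and abbreviate $\mu_t=\mu_{t,m}$ and $u_t=g_{t,m}(\hat{\boldsymbol x}_t)$. The arguments hold for any real sequence $u_t$ and any positive non-increasing sequence $\delta_t$, with $\beta_t$ as in (4).

### A. Relation Between Multipliers and Queues

*Proposition 1:* Let $Q_t\triangleq(t+1)\mu_{t+1}$ and $y_t\triangleq u_t/\delta_t$. Then $Q_0=0$ and
$$Q_t=[Q_{t-1}+y_t]^+. \tag{6}$$

*Proof:* Multiplying (3) by $t+1$ gives $Q_t=[(t+1)\mu_t+y_t-\mu_t]^+=[t\mu_t+y_t]^+$. ∎

### B. A Scalar Inequality

*Lemma 1:* We have
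$$\frac1D\bigg(\Big[\sum_{t=1}^Tu_t\Big]^+\bigg)^2\le\sum_{t=1}^T\Big(2\mu_tu_t-\delta_t\mu_t^2+\frac{u_t^2}{t\delta_t}\Big). \tag{7}$$

*Proof:* Let $P_0=0$ and $P_t=Q_t^2/t$. Squaring (6) gives $P_t\le(t\mu_t+y_t)^2/t$. Also $P_{t-1}\ge(t+1)\mu_t^2$, because $t^2/(t-1)\ge t+1$ for $t\ge2$ and $\mu_1=0$. Subtracting,
$$P_t-P_{t-1}\le2\mu_ty_t-\mu_t^2+y_t^2/t. \tag{8}$$

Put $d_t=\delta_t-\delta_{t+1}\ge0$ for $t<T$, and $d_T=\delta_T$. Then $\sum_{t=1}^T\delta_t(a_t-a_{t-1})=\sum_{t=1}^Td_ta_t$ whenever $a_0=0$. Apply this to $a_t=Q_t$, $a_t=P_t$, and $a_t=t$. Using $y_t\le Q_t-Q_{t-1}$ and (8), we get
$$\sum_tu_t\le\sum_td_tQ_t,\qquad\sum_td_tP_t\le Z,\qquad\sum_td_t\,t=D,$$
where $Z$ is the right side of (7). Since $Q_t=\sqrt{tP_t}$, Cauchy–Schwarz gives $0\le\sum_td_tQ_t\le\sqrt{DZ}$, and (7) follows. ∎

## V. Performance Analysis

### A. Three-Step Proof

**Step 1:** We prove the standard inequality for the weights. The estimate of $h$ below is Hoeffding's lemma [17].

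*Lemma 2:* For any positive non-decreasing $\alpha_t$, any vectors $\boldsymbol\ell_t$, and any $\boldsymbol x\in\mathcal X$, the allocations (2) satisfy
$$\sum_{t=1}^T\langle\boldsymbol\ell_t,\hat{\boldsymbol x}_t-\boldsymbol x\rangle\le A\alpha_T\ln N+\sum_{t=1}^T\frac{A\|\boldsymbol\ell_t\|_\infty^2}{2\alpha_t}. \tag{9}$$

*Proof:* Let $\Psi(\boldsymbol w,\alpha)=\alpha\ln\big(\frac1N\sum_nw_n^{1/\alpha}\big)$. This is the logarithm of a power mean of order $1/\alpha$, so it is non-increasing in $\alpha$.

For a given $t$, let $h(s)=\ln\sum_n(\hat x_{t,n}/A)e^{-s\ell_{t,n}}$. Then $h(0)=0$ and $h'(0)=-\langle\boldsymbol\ell_t,\hat{\boldsymbol x}_t\rangle/A$. Moreover, $h''(s)\le\|\boldsymbol\ell_t\|_\infty^2$, since $h''(s)$ is the variance of $\ell_{t,n}$ under a probability distribution on $n$. By Taylor's theorem,
$$\Psi(\boldsymbol w_{t+1},\alpha_t)-\Psi(\boldsymbol w_t,\alpha_t)=\alpha_th(1/\alpha_t)\le-\frac{\langle\boldsymbol\ell_t,\hat{\boldsymbol x}_t\rangle}A+\frac{\|\boldsymbol\ell_t\|_\infty^2}{2\alpha_t}.$$

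Sum over $t$. By monotonicity in $\alpha$ and $\Psi(\boldsymbol w_1,\alpha_1)=0$, the left sides add up to at least
$$\Psi(\boldsymbol w_{T+1},\alpha_T)\ge\ln w_{T+1,n}-\alpha_T\ln N=-\sum_{t=1}^T\ell_{t,n}-\alpha_T\ln N$$
for every $n$. Multiply the resulting inequality by $x_n$ and sum over $n$. ∎

**Step 2:** We add the two lemmas. We have $\|\boldsymbol\ell_t\|_\infty\le G(1+\sum_m\mu_{t,m})$, so Cauchy–Schwarz and (4) give
$$\frac{A\|\boldsymbol\ell_t\|_\infty^2}{2\alpha_t}\le\frac{\delta_t}6\big(1+\|\boldsymbol\mu_t\|_2^2\big).$$
The function $f_t+\langle\boldsymbol\mu_t,\boldsymbol g_t\rangle$ is convex because $\boldsymbol\mu_t\ge\boldsymbol 0$. Hence Lemma 2 yields
$$\sum_t\Big[f_t(\hat{\boldsymbol x}_t)-f_t(\boldsymbol x^\star)+\big\langle\boldsymbol\mu_t,\boldsymbol g_t(\hat{\boldsymbol x}_t)-\boldsymbol g_t(\boldsymbol x^\star)\big\rangle\Big]\le A\alpha_T\ln N+\frac D6+\sum_t\frac{\delta_t}6\|\boldsymbol\mu_t\|_2^2.$$

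Now add one half of (7) for each $m$. The terms $\langle\boldsymbol\mu_t,\boldsymbol g_t(\hat{\boldsymbol x}_t)\rangle$ cancel. The terms $\delta_t\|\boldsymbol\mu_t\|_2^2$ have coefficient $\frac16-\frac12<0$ and can be dropped. On every sample path, this leaves
$$\sum_t\big[f_t(\hat{\boldsymbol x}_t)-f_t(\boldsymbol x^\star)\big]+\frac{\|\boldsymbol v\|_2^2}{2D}\le A\alpha_T\ln N+\frac D6+\sum_t\Big[\frac{\|\boldsymbol g_t(\hat{\boldsymbol x}_t)\|_2^2}{2t\delta_t}+\langle\boldsymbol\mu_t,\boldsymbol g_t(\boldsymbol x^\star)\rangle\Big]. \tag{10}$$

**Step 3:** Taking expectations in (10) gives the main result.

*Theorem 1:* Under Assumption 1, for every $T\ge1$ and $\epsilon\in(0,1)$, the framework (2)–(4) satisfies
$$Reg_T\le AG\,\Gamma_T,\qquad Vio_T\le AG\sqrt{\frac{12MC\,T^{2-\epsilon}}{1-\epsilon}\Big[2+\frac{\Gamma_T}T\Big]}, \tag{11}$$
where
$$\Gamma_T\triangleq\Big(T^\epsilon+\frac{T^{1-\epsilon}}{1-\epsilon}\Big)C+\frac{T^\epsilon}\epsilon\cdot\frac B{12C}.$$
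In particular, (5) holds whenever $B\le2MN$.

*Proof:* The pair $(\hat{\boldsymbol x}_t,\boldsymbol\mu_t)$ is independent of $\theta_t$. Hence $\mathbb E\|\boldsymbol g_t(\hat{\boldsymbol x}_t)\|_2^2\le BA^2G^2$, the multipliers are integrable by (6), and $\mathbb E\langle\boldsymbol\mu_t,\boldsymbol g_t(\boldsymbol x^\star)\rangle\le0$.

By (4), $\alpha_T\ln N=GC\,T^\epsilon$ and $\delta_t=6AGC\,t^{-\epsilon}$. Comparing sums with integrals,
$$D\le6AGC\,\frac{T^{1-\epsilon}}{1-\epsilon},\qquad\sum_{t=1}^T\frac1{2t\delta_t}\le\frac1{12AGC}\cdot\frac{T^\epsilon}\epsilon.$$
The expectation of (10) therefore gives
$$Reg_T+\frac{\mathbb E\|\boldsymbol v\|_2^2}{2D}\le AG\,\Gamma_T,$$
which contains the regret bound. Since $Reg_T\ge-2AGT$, it also gives
$$Vio_T^2\le M\,\mathbb E\|\boldsymbol v\|_2^2\le2MD\cdot AG\,(2T+\Gamma_T).$$
Inserting the bound on $D$ proves (11). Finally, $B\le2MN$ gives $\Gamma_T\le\Omega_T$, and $N\ge2$ gives $2\le\sqrt{2N}$. ∎

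### B. Comparison With the Saddle-Point Proof

Both proofs need a regret bound for the allocations and end by substituting the parameters. Table I lists what each needs for the multipliers. For [1], the comparison rests on the lemmas and steps in its main text, as we have not consulted its supplement.

**TABLE I. Analysis of the Multipliers**

| Task | Saddle-point proof [1], [6] | This paper |
|---|---|---|
| One slot | Track the distance to an arbitrary comparator, using non-expansive projection and strong concavity | Square the scalar recursion (6) |
| Sum over slots | Sum by parts and verify $1/\beta_t-1/\beta_{t-1}\le\delta_t$ | Sum by parts |
| Squared multipliers | Split the squared dual gradient, then verify a condition coupling $\alpha_t,\beta_t,\delta_t$ | Note that $\frac16<\frac12$ |
| Violation | Bound the Lagrangian gap from below and maximize over the comparator | Apply Cauchy–Schwarz |

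The split of the dual gradient costs a factor of two, so avoiding it also improves the last regret term. Lemma 1 is an equality when $T=1$ and $u_1\ge0$.

*Remark 1:* The unconstrained result [1, Theorem 2] follows from Lemma 2 and convexity. Taking $\boldsymbol\ell_t=\nabla f_t(\hat{\boldsymbol x}_t)$ and $\alpha_t=t^\epsilon G/(2\sqrt{\ln N})$ bounds the regret by $\big(\frac{T^\epsilon}2+\frac{T^{1-\epsilon}}{1-\epsilon}\big)AG\sqrt{\ln N}$.

## VI. Case Study

We answer Question 2 by examining two kinds of constraints.

### A. Deterministic Constraints

Suppose that the constraints do not depend on $\theta_t$, as in the size-based scheduling application of [1]. Then (5) holds under Assumption 1 alone.

Indeed, a constraint that is non-positive on all of $\mathcal X$ keeps a zero multiplier and causes no violation. We may replace it by the zero function without changing the allocations or the benchmark. Any other constraint is positive somewhere and non-positive at $\boldsymbol x^\star$, so its absolute value is at most $2AG$ throughout $\mathcal X$. Hence $B\le4M\le2MN$, and Theorem 1 applies.

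### B. Constraints With Large Noise

For random constraints, no proof can derive (5) from Assumption 1 alone.

*Proposition 2:* For every $\epsilon\in(0,1)$, there are a horizon $T$ and an instance satisfying Assumption 1 for which $Reg_T>AG\,\Omega_T$.

*Proof:* Take $N=2$ and $M=A=G=1$. Since $\Omega_T=o(T)$, we can fix $T$ with $(T-2)/2>\Omega_T$. Let
$$f_t(\boldsymbol x)=x_2,\qquad g_t(\boldsymbol x)=\theta_t-x_2,$$
where $\theta_t=\pm K$ with equal probability and $K>1$. Then $\boldsymbol x^\star=(1,0)$ and $Reg_T=\sum_t\mathbb E[\hat x_{t,2}]$.

On the event $\theta_1=K$, we have $\mu_2=\beta_1(K-\frac12)$. For $3\le t\le T$, the weights satisfy $w_{t,1}=1$ and
$$\ln w_{t,2}=\sum_{s<t}(\mu_s-1)\ge\mu_2-T.$$
Thus $\hat x_{t,2}\to1$ uniformly on this event as $K\to\infty$. The event has probability $1/2$ and $\hat x_{t,2}\ge0$ always, so $\liminf_{K\to\infty}Reg_T\ge(T-2)/2>\Omega_T$. ∎

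## VII. Conclusion and Future Work

The multipliers of the weighted alpha-fair online allocation framework are queue lengths divided by time. This identity reduces their analysis to one scalar inequality. Together with the standard inequality for the weights, it proves the main theorem of [1] with smaller constants and an explicit magnitude condition.

Lemma 1 does not depend on how the allocations are chosen. It may therefore also help with indivisible resources under bandit feedback, a problem raised in [1].
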